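# Sampling Higher-Order Mean-Field Reweightings: Polynomial Time in Degree Three, Quasi-Polynomial Time in Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a distribution on the hypercube whose exponential tilts can all be sampled and have covariance of bounded operator norm. We study the reweighting of $P$ by $e^{H}$, where $H$ is a polynomial of fixed degree $p$ in which the monomials containing any given pair of spins have total weight $O(1/n)$. The constants are fixed but arbitrary, so the model may be at low temperature. We sample from it, and approximate its partition function multiplicatively, in polynomial time for $p\le3$, in time $n^{O(\log n)}$ for $p=4$, and in time $\exp(O(n^{1-2/(p-2)}\log^2n))$ for larger $p$.

The quartic bound is optimal under the randomized Exponential Time Hypothesis. For $p\ge5$, the exponent $1-2/(p-2)$ is optimal under a hardness conjecture for noisy planted XOR. The algorithm replaces the spectral decomposition used for approximately low-rank Ising models by a matrix-valued linear sketch of the Hessian. The sketch divides the cube into convex cells, and a variational problem on each cell supplies a tilt of $P$ for importance sampling.

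## 1 Introduction

A Gibbs measure with base distribution $P$ on $\{\pm1\}^n$ and energy $U$ has the form
$$Q(\sigma)=\frac1Z\,P(\sigma)e^{U(\sigma)},\qquad Z=\mathbb E_P\,e^{U}.\tag{1}$$
We ask when an algorithm for sampling $P$ under external fields can be turned into one for sampling $Q$ and estimating $Z$.

Markov chains provide many tractable base distributions. These include Ising models of spectral width less than one [EKZ22, AJKPV22], high-temperature spin glasses [AJKPV24] and matroid bases [ALOV19]. A mean-field energy can destroy rapid mixing by creating several phases. Variational methods describe such phases [CD16, Eld18, Aus19], but usually determine $\log Z$ only to leading order.

Koehler, Lee and Risteski [KLR22] combined the two approaches for quadratic energies. They sample in polynomial time from Ising models with a narrow spectral bulk and a bounded number of bounded outliers. They also observed a limitation: variational techniques extend to higher-degree polynomials, while their spectral method appears specific to degree two.

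In this work we obtain such a combination in every degree, for energies in which each pair of spins interacts with total strength $O(1/n)$. The complexity turns out to depend on the degree. It is polynomial in degree three and, assuming the Exponential Time Hypothesis (ETH), exactly $n^{\Theta(\log n)}$ in degree four.

These energies need not be dense. For example, put arbitrary couplings of size $O(1/n)$ on a hypergraph in which two vertices share at most one edge. The subexponential schemes of Fotakis, Lampis and Paschos [FLP16] and of Jain, Koehler and Risteski [JKR19] give only additive approximations. For hypergraphs they also need $\omega(n^{p-1})$ edges, so they miss this example already at $p=3$. The algorithms of [AJT19] require high-dimensional expansion. Recent work on negative outliers [MS25] concerns quadratic energies, and recent $p$-spin algorithms [SZ26] concern random couplings. Our couplings are worst-case.

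### 1.1 Main results

Write $P_\lambda(\sigma)\propto P(\sigma)e^{\langle\lambda,\sigma\rangle}$ for the tilt of $P$ by $\lambda\in\mathbb R^n$.

**Assumption 1.1.** The parameters $p\ge2$ and $\beta,\kappa\ge1$ are fixed.

1. We have an oracle that samples $P_\lambda$ for any $\lambda$, and $\operatorname{Cov}(P_\lambda)\preceq\kappa I$ for all $\lambda$.
2. The energy is $U(x)=\frac12\langle x,Jx\rangle+H(x)$, where $J$ is symmetric with $\|J\|_F\le\beta$, and
$$H(x)=\sum_{2\le|S|\le p}H_S\prod_{i\in S}x_i,\qquad \sum_{S\supseteq\{i,j\}}|H_S|\le\frac\beta n\quad\text{for all }i\ne j.$$

The first condition is the one under which [KLR22] treat negative definite quadratic reweightings. It is preserved by tilting, so any external field can be included in $P$. Throughout, implied constants and degrees of polynomials may depend on $p,\beta,\kappa$. Set
$$L=\begin{cases}\log n,&p\le3,\\ n^{1-2/(p-2)}\log^2n,&p\ge4.\end{cases}$$

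**Theorem 1.2.** *Under Assumption 1.1, for every $\varepsilon\in(0,1)$ there are randomized algorithms that use $e^{O(L)}\operatorname{poly}(1/\varepsilon)$ time and oracle calls to*

1. *approximate $Z$ within a factor $e^\varepsilon$, with probability at least $3/4$;*
2. *sample from a distribution within total variation distance $\varepsilon$ of $Q$.*

Both algorithms come from an explicit cover of $Q$ by tilts.

**Theorem 1.3.** *Under Assumption 1.1, a randomized algorithm running in time $e^{O(L)}$ outputs vectors $\lambda_1,\dots,\lambda_N$ of norm $\operatorname{poly}(n)$, with $N=e^{O(L)}$. With probability at least $1-2^{-n}$, the mixture $\bar P=\frac1N\sum_jP_{\lambda_j}$ satisfies*
$$\sum_{\sigma\in\Omega}\frac{Q(\sigma)^2}{\bar P(\sigma)}=O(N^2)$$
*for some $\Omega\subseteq\operatorname{supp}P$ with $Q(\Omega)\ge1-2^{-n}$.*

The dependence on the degree is necessary even for the simplest base distribution.

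**Theorem 1.4.** *Let $P$ be uniform and $J=0$. Consider approximating $Z$ within a factor $2$, or sampling $Q$ within total variation distance $1/4$.*

1. *For $p=4$ and $\beta=17$, neither task can be done in time $n^{o(\log n)}$, unless randomized ETH fails.*
2. *For $p\ge5$ and $\beta=12p^4$, neither can be done in time $\exp(n^\alpha)$ for a fixed $\alpha<1-2/(p-2)$, unless the planted XOR conjecture (Conjecture E.1) fails.*

We do not optimize the dependence on $\beta$ and $\kappa$. For quadratic energies, [KLR22] have a better dependence on $\varepsilon$ for sampling, and they allow much larger positive outliers.

## 2 Overview of techniques

### 2.1 Technical toolkit

**Smoothing a tilt.** The covariance assumption lets us replace a discrete sample by a Lipschitz image of a Gaussian. The map is the heat-flow transport of Kim and Milman [KM12]; see also [MS23].

**Lemma 2.1.** *Let $\sigma\sim P_\lambda$ and $\zeta\sim N(0,I)$ be independent, and set*
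$$y_i=\frac{\sqrt e}{\sin1}\,\sin(\sigma_i+\zeta_i).$$
*Then $y\in[-2,2]^n$. Given $\sigma$, its coordinates are independent with means $\sigma_i$. Its law is the image of $N(0,I)$ under a smooth $s$-Lipschitz map, where $s=2e^{\kappa/2}$.*

*Proof.* The first two claims follow from $\sqrt e/\sin1<2$ and $\mathbb E\sin(t+\zeta_i)=e^{-1/2}\sin t$. Given $t\sigma+\zeta=z$, the law of $\sigma$ is $P_{\lambda+tz}$. The laws of $t\sigma+\zeta$ therefore solve the continuity equation with velocity $z\mapsto\mathbb E_{P_{\lambda+tz}}\sigma$. This field is smooth, bounded and $\kappa t$-Lipschitz. Its flow over $t\in[0,1]$ is thus $e^{\kappa/2}$-Lipschitz and carries $N(0,I)$ to the law of $\sigma+\zeta$. ∎

The Gaussian Poincaré, isoperimetric and Maurey–Pisier [Pis86] inequalities now give:

- **(G1)** $\operatorname{Var}\phi(y)\le s^2\,\mathbb E|\nabla\phi(y)|^2$ for smooth $\phi$.
- **(G2)** If $\Pr(y\in\mathcal A)\ge\frac12$, then $\Pr(\operatorname{dist}(y,\mathcal A)>t)\le e^{-t^2/2s^2}$.
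- **(G3)** $\mathbb E\|y-\mathbb Ey\|_*\le\frac\pi2s\,\mathbb E\|\zeta\|_*$ for every seminorm $\|\cdot\|_*$.

**Matrix concentration.** We use two bounds for symmetric $D\times D$ matrices [Tro12].

- **(M1)** If $\|O_i\|\le1$, then $\mathbb E\|\sum_{i\le n}\zeta_iO_i\|\le\sqrt{2n\log2D}$.
- **(M2)** If $Z_1,\dots,Z_k$ are independent and centered with $\|Z_i\|\le a$, then $\Pr(\|\sum_iZ_i\|\ge t)\le2De^{-t^2/8ka^2}$.

### 2.2 Proof overview

#### 2.2.1 Replacing the spectral decomposition

At each point, $\nabla^2H$ has only $O(1)$ eigenvalues above any fixed threshold. In degree three or more, however, their eigenvectors move with the point and may together span $\mathbb R^n$. No fixed subspace captures the outliers. We use the following substitute.

**Theorem 2.2 (Hessian sketch).** *Let $H$ be as in Assumption 1.1 and fix $\delta>0$. There is a constant $\eta\in(0,1]$, and one can construct in time $e^{O(L)}$ symmetric matrices $O_1,\dots,O_n$ of norm at most $1$ and dimension $D=e^{O(L)}$, with the following property. Writing $\mathcal O(x)=\frac1n\sum_ix_iO_i$, for all $x,x'\in[-2,2]^n$,*
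$$\|\mathcal O(x)-\mathcal O(x')\|\le\eta\quad\Longrightarrow\quad\|\nabla^2H(x)-\nabla^2H(x')\|\le\delta .$$
*The constants here depend on $p,\beta,\delta$.*

**Warmup: degree three.** Here $\nabla^2H(x)-\nabla^2H(x')=\sum_i(x_i-x_i')T_i$, where $(T_i)_{jk}=\partial_i\partial_j\partial_kH$. Each $T_i$ has absolute row sums at most $\beta/n$. So $O_i=nT_i/\beta$ and $\eta=\min(1,\delta/\beta)$ prove the theorem for $p\le3$.

**The general case.** For $p\ge4$ the Hessian is nonlinear. We encode its arguments in a coherent state of a space of polynomials, on which polynomial functions become linear operators. The entries of the Hessian itself have large variance in this encoding. The main estimate says that the entries of a smoothed projection onto its outliers have bounded total variance. These operators can be clipped to produce the $O_i$.

The encoding is related to the quantum argument of Kerenidis and de Wolf [KdW04], to Kikuchi matrices [WEM19] and to Hastings' bosonic operators [Has20]. The use of matrix products of logarithmic length is inspired by the chains in Kothari and Manohar's lower bounds for locally correctable codes [KM24].

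#### 2.2.2 One tilt for each cell

Subsampling the sketch, in the manner of [AKK95], covers the hypercube by $e^{O(L)}$ convex cells. On each cell we also discretize the $O(1)$ positive outlier directions, which makes the energy almost concave. We then find a stationary point of a constrained variational problem over tilts of $P$.

As in the negative definite argument of [KLR22], Jensen's inequality bounds the density of $Q$ relative to the resulting tilt. Here the bound is the exponential of a centered Taylor remainder, whose Hessian is controlled only inside the cell. After smoothing, we compare every point of the cell with a nearby typical point. Convexity keeps the segment between them in the cell, and (G2) controls its length.

## 3 Applications

**Approximately low-rank Ising models with higher-order terms.** Consider
$$Q(\sigma)\propto\exp\Big(\tfrac12\langle\sigma,A\sigma\rangle+\langle h,\sigma\rangle+H(\sigma)\Big),$$
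with $H$ as in Assumption 1.1. Suppose the squared distances of the eigenvalues of $A$ from an interval of length $1-c$ sum to $O(1)$, for a fixed $c>0$. Up to a multiple of the identity, $A=A_0+J$ with $0\preceq A_0\preceq(1-c)I$ and $\|J\|_F=O(1)$. The Ising model $(A_0,h)$ is a valid base with $\kappa=1/c$, and Glauber dynamics implements the oracle [EKZ22, AJKPV22]. Thus polynomial-time sampling with finitely many bounded outliers survives the addition of any such cubic $H$.

**Spin glasses with mean-field interactions.** A Glauber spectral gap of order $1/n$ under all external fields implies the covariance assumption. So $P$ may be a typical mixed spin glass at sufficiently high temperature [AJKPV24], or a typical Sherrington–Kirkpatrick model at inverse temperature below $1/2$ [Wan26]. The energy $U$ may be chosen after seeing the disorder. Approximation by product measures has error of order $n$ for these bases, so it is essential to use tilts of $P$.

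**Sets weighted by arithmetic progressions.** For prime $n$, weight a subset of $\mathbb Z_n$ by $\exp(\frac\gamma n\,\#\{\text{three-term progressions}\})$, for any fixed real $\gamma$. This is a basic example in nonlinear large deviations [CD16]. Each pair lies in $O(1)$ progressions, so we get a polynomial-time sampler after moving the linear terms into $P$. The subset may also be required to have a given size, or to be a basis of a given matroid. Those base distributions have $\kappa=4$ and efficient samplers [ALOV19].

## Overview of Appendix

Appendix A fixes conventions, and Appendix B constructs the sketch for $p\ge4$. Appendices C, D and E prove Theorems 1.3, 1.2 and 1.4, respectively.

## A Notation and conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B=[-2,2]^n$. Let $\Lambda(\lambda)=\log\mathbb E_Pe^{\langle\lambda,\sigma\rangle}$, so that $\nabla\Lambda(\lambda)$ is the mean of $P_\lambda$.

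Deleting the diagonal of $J$ changes $Z$ by a known factor, so we take $U$ to be multilinear. With $K=2^p\beta$, on $\mathbb B$ we have
$$\|\nabla^2U\|_F\le K,\qquad|\nabla U|=O(\sqrt n),\qquad|U|=O(n).$$
In particular $Q\le e^{O(n)}P$. This makes Theorems 1.2 and 1.3 immediate for bounded $n$, where $O_i=e_ie_i^\top$ also proves Theorem 2.2. We therefore assume that $n$ is large.

We count arithmetic operations, and use standard polynomial-time algorithms for eigendecomposition and convex optimization to high precision. By coupling, the oracle may be replaced by an approximate sampler whose error is small compared with $\varepsilon$ divided by the number of calls.

## B Constructing the Hessian sketch

Let $p\ge4$ and $q=p-2$.

### B.1 Reduction to a seminorm

We first make $H$ homogeneous. Add $n$ dummy variables, and multiply the degree-$j$ part of $H$ by the $(p-j)$th power of their average. Setting the dummies to $1$ recovers $H$.

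Consider the tensor of one such product, before symmetrizing between original and dummy positions. Fix any two indices and sum the absolute values over the rest. The result is at most $\beta/n$, whether zero, one or two of the fixed positions are dummies. Symmetrize, sum over $j$, and rename $2n$ as $n$. It then suffices to treat $H(x)=T(x,\dots,x)$, where $T$ is symmetric and
$$\sum_{i_3,\dots,i_p}|T_{i_1i_2i_3\dots i_p}|\le\frac bn\quad\text{for all }i_1,i_2,\qquad b=2p\beta.\tag{2}$$

Define
$$\|u\|_T=\frac1n\max_{x^2,\dots,x^p\in[-1,1]^n}T(u,x^2,\dots,x^p).$$
For $u,x^4,\dots,x^p\in[-1,1]^n$, the symmetric matrix $E=T(\cdot,\cdot,u,x^4,\dots,x^p)$ has entries bounded by $b/n$. Writing $E_k$ for its rows,
$$\|E\|^4\le\operatorname{tr}E^4=\sum_{k,l}E_{kl}\langle E_k,EE_l\rangle\le n^2(b/n)^3\,n\|u\|_T=b^3\|u\|_T .$$
By telescoping, for $x,x'\in\mathbb B$ and $u=(x-x')/4$ we get $\|\nabla^2H(x)-\nabla^2H(x')\|=O(\|u\|_T^{1/4})$. So Theorem 2.2 follows from the next proposition.

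**Proposition B.1.** *For each fixed $\rho\in(0,1)$ there are a constant $\eta>0$ and symmetric contractions $O_i$, constructible in time $e^{O(L)}$, such that $u\in[-1,1]^n$ and $\|\mathcal O(u)\|\le\eta$ imply $\|u\|_T^4\le2\rho^2$.*

For a tuple $v=(v^1,\dots,v^{2q})$ of vectors, define the symmetric matrix
$$M(v)=T\big(\cdot,\,\cdot,\,T(\cdot,v^q,\dots,v^{2q}),\,v^1,\dots,v^{q-1}\big).$$
Call the first $q-1$ slots *outer* and the other $q+1$ slots *inner*. Call $v$ *admissible* if all its vectors lie in $[-1,1]^n$. In that case $M(v)$ has entries bounded by $b^2/n$, so $\|M(v)\|_F\le b^2$.

For each $u\in[-1,1]^n$ there is an admissible $v$ with
$$|M(v)u|^2\ge n\|u\|_T^4.\tag{3}$$
Indeed, let $x^2,\dots,x^p$ attain $\|u\|_T$ and put $w=T(\cdot,u,x^2,\dots,x^{p-1})$. Then $|w|^2\ge n\|u\|_T^2$. The matrix $M=T(\cdot,\cdot,w,x^3,\dots,x^{p-1})$ has the required form, and $\langle Mu,x^2\rangle=|w|^2$. Cauchy–Schwarz gives (3). This substitution is the device called stashing in additive combinatorics [Man21].

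Split the slots into two *halves* of size $q$, each containing at most $q/2$ outer slots. For a nonempty subset $A$ of one half and $I\in[n]^A$, let $B_{A,I}$ be $M(v)$ with the basis vector $e_{I_a}$ placed in each slot $a\in A$.

**Lemma B.2.** *For admissible $v$, we have $\big\|\sum_IB_{A,I}^2\big\|\le b^4n^{-2|A|/q}$.*

*Proof.* Replace $T$ by its entrywise absolute value, and the vectors outside $A$ by all-ones vectors. This gives an entrywise majorant $\bar B_I$ of $B_{A,I}$. The row sums of $\sum_I\bar B_I$ are at most $b^2$.

The $i$th row sum of a single $\bar B_I$ is $\sum_ko_{ik}w_k$. Here $k$ is the contracted index, $w_k$ is the inner factor, and $o_{ik}$ is the outer factor summed over the column index. By (2):

- always $o_{ik}\le b/n$ and $w_k\le b$;
- if $A$ contains an outer slot, then $\sum_ko_{ik}\le b/n$;
- if $A$ contains an inner slot, then $w_k\le b/n$;
- if $A$ contains two inner slots, then $\sum_kw_k\le b/n$.

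So the row sum is always at most $b^2/n$. It is at most $b^2/n^2$ when $|A|\ge2$ and $A$ contains an inner slot. In all other cases $|A|\le q/2$. Since $|A|\le q$, the row sum is at most $b^2n^{-2|A|/q}$ in every case. The symmetric matrix $\sum_IB_{A,I}^2$ therefore has absolute row sums at most $b^4n^{-2|A|/q}$. ∎

### B.2 A spectral filter that is stable under noise

Put $\tau=\rho^2/(4\log n)$ and define the entire function
$$\chi(z)=\frac1{\sqrt{2\pi\tau}}\int_{|t|>\rho}e^{-(z-t)^2/2\tau}\,dt .$$
On the real line $0\le\chi\le1$, and $\chi(t)\ge\frac12$ for $|t|\ge\rho$. Since $|\chi(t+it')|\le e^{t'^2/2\tau}\chi(t)$, the Gaussian tail bound gives
$$|\chi(z)|\le2/n\quad(|z|\le\rho/4),\qquad|\chi(z)|\le n^{O(1)}\quad(|z|\le4b^2).$$
By Cauchy's estimates, a Taylor polynomial $f$ of $\chi$ of degree $O(\log n)$ satisfies $|f-\chi|\le1/n$ on $|z|\le2b^2$. In particular,
$$t^2\le\rho^2+2b^4\big(f(t)+1/n\big)\qquad\text{for }t\in[-b^2,b^2].\tag{4}$$

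The derivative $\chi'$ is a difference of two Gaussian densities. So for $k\ge1$ we can write $\chi^{(k)}(t)=\int e^{i\xi t}\,d\nu_k(\xi)$, where the complex measure $\nu_k$ has total mass
$$\|\nu_k\|\le\frac1\pi\int|\xi|^{k-1}e^{-\tau\xi^2/2}\,d\xi\le(k/\tau)^{k/2}.\tag{5}$$

Let $\omega=c/\log n$ for a sufficiently small constant $c>0$, and define $\theta>0$ by $\theta^{-2}n^{-2/q}=\omega$. Note that $\theta^2n=O(n^{1-2/q}\log n)$.

**Lemma B.3.** *Let $v$ be admissible. Obtain $\tilde v$ by adding $\zeta^a/\theta$ to each slot $a$ of one half, where the $\zeta^a$ are independent standard complex Gaussian vectors. Then $\mathbb E\|f(M(\tilde v))\|_F^2\le V$ for a constant $V=V(p,b,\rho)$.*

*Proof.* Write $M=M(v)$ and $M(\tilde v)=M+G$. Then
$$G=\sum_{A\ne\emptyset}G_A,\qquad G_A=\theta^{-|A|}\sum_I\Big(\prod_{a\in A}\zeta^a_{I_a}\Big)B_{A,I}.$$
Let $\Pi_t$ be the spectral projections of $M$. Expanding monomials gives
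$$f(M+G)=\sum_{k=0}^{\deg f}\ \sum_{t_0,\dots,t_k}f[t_0,\dots,t_k]\;\Pi_{t_0}G\,\Pi_{t_1}\cdots G\,\Pi_{t_k},\tag{6}$$
where the brackets denote divided differences.

Call an eigenvalue *large* if its absolute value exceeds $\rho/8$. There are at most $d=64b^4/\rho^2$ large eigenvalues, counted with multiplicity. The term $k=0$ therefore has Frobenius norm at most $\sqrt d+3/\sqrt n$.

Fix $k\ge1$ and replace the successive copies of $G$ in (6) by $G_{A_1},\dots,G_{A_k}$. Put $r=\sum_j|A_j|$, so $k\le r\le qk$.

*Product multipliers.* Suppose first that the divided difference is replaced by $\prod_j\phi_j(t_j)$, with $|\phi_j|\le1$. For complex Gaussians, Wick's formula and Cauchy–Schwarz give
$$\mathbb E\Big|\sum c_{a_1\dots a_r}\zeta_{a_1}\cdots\zeta_{a_r}\Big|^2\le r!\sum|c_{a_1\dots a_r}|^2.$$
For real symmetric $B_I$ and any $Y$, both $\sum_I\|B_IY\|_F^2$ and $\sum_I\|YB_I\|_F^2$ are at most $\|\sum_IB_I^2\|\,\|Y\|_F^2$. Use this and Lemma B.2 to remove factors from both ends until a single $\phi_j(M)$ remains. We obtain
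$$\mathbb E\|\phi_0(M)G_{A_1}\cdots G_{A_k}\phi_k(M)\|_F^2\le r!\,\omega^rb^{4k}\min_j\operatorname{rank}\phi_j(M).\tag{7}$$
For small $c$ we have $qk\omega\le1$, so $r!\,\omega^r\le(qk\omega)^k$.

*Decomposing the divided difference.* We write $f[t_0,\dots,t_k]$ as an integral of product multipliers, in three parts.

1. For $(f-\chi)[t_0,\dots,t_k]$, apply the formula $g[t_0,\dots,t_k]=\frac1{2\pi i}\oint g(z)\prod_j(z-t_j)^{-1}dz$ on $|z|=2b^2$. The total mass is at most $2/n$, and the ranks are at most $n$.
2. For $\chi[t_0,\dots,t_k]$ restricted to tuples with no large eigenvalue, apply the same formula on $|z|=\rho/4$. The mass is at most $(8/\rho)^{k+1}/n$, and the ranks are at most $n$.
3. Split the remaining tuples into $k+1$ classes by the position of the first large eigenvalue. In each class one factor has rank at most $d$. By the Hermite–Genocchi formula, $\chi[t_0,\dots,t_k]$ is the integral of $\chi^{(k)}(\sum_ja_jt_j)$ over a simplex of volume $1/k!$. By (5), each class has mass at most $(k/\tau)^{k/2}/k!\le e^k(k\tau)^{-k/2}$.

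Since $k=O(\log n)$, the sum over these parts of mass times the square root of the rank bound is at most $C^k(\log n/k)^{k/2}$. The constant $C$ does not depend on $c$.

There are at most $2^{qk}$ choices of $A_1,\dots,A_k$. By (7) and Minkowski's inequality, the terms of (6) with $k\ge1$ have total $L^2$ Frobenius norm at most
$$\sum_{k\ge1}\big(2^qb^2C\sqrt{q\,\omega\log n}\big)^k .$$
This is at most $1$ for small $c$. ∎

### B.3 From the filter to bounded matrices

*Proof of Proposition B.1.* Consider entire functions of $\zeta\in\mathbb C^{2qn}$, with the $L^2$ inner product of the standard complex Gaussian measure. Monomials are orthogonal, and multiplication by a coordinate is adjoint to differentiation in that coordinate. Use primes and double primes for the two halves of the slots.

Let $F_{ij}(v',v'')=f(M(v))_{ij}$ and define
$$X_{ij}=\tfrac12\Big[F_{ij}(\zeta'/\theta,\ \partial''/\theta)+F_{ij}(\partial'/\theta,\ \zeta''/\theta)\Big].$$
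Within each summand all the operators commute, and the two summands are adjoint. Every monomial of $F_{ij}$ has equal degree in the two halves. Hence $X_{ij}$ preserves total degree, and it is real symmetric in the normalized monomial basis.

For admissible $v$, let $\Psi(\zeta)=\exp(\theta\sum_av_a\zeta_a-\theta^2|v|^2/2)$, with the sum over all $2qn$ coordinates. Then $\partial_a\Psi=\theta v_a\Psi$. Also, $|\Psi|^2$ is the density of the Gaussian measure shifted by $\theta v$. The mean value property and Lemma B.3 give
$$\langle\Psi,X_{ij}\Psi\rangle=F_{ij}(v),\qquad\sum_{i,j}\|X_{ij}\Psi\|^2\le V.\tag{8}$$

The squared norms of the homogeneous parts of $\Psi$ form a Poisson distribution with mean $\theta^2|v|^2\le2q\theta^2n$. Fix a small $\gamma>0$ and let $\ell=\lceil2q\theta^2n/\gamma^2\rceil$. By Markov's inequality, the projection $\psi$ of $\Psi$ onto degrees at most $\ell$ satisfies $\|\Psi-\psi\|\le\gamma$. Since $X_{ij}$ preserves degree,
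$$\|X_{ij}\psi\|\le\|X_{ij}\Psi\|,\qquad|\langle\psi,X_{ij}\psi\rangle-F_{ij}(v)|\le\gamma\|X_{ij}\Psi\|.$$

Restrict $\gamma nX_{ij}$ to degrees at most $\ell$, and clip its eigenvalues to $[-1,1]$. Call the result $O_{ij}$, and set $O_i=\bigoplus_jO_{ij}$. These matrices do not depend on $v$. Their dimension is at most $n(2qn+1)^\ell=e^{O(L)}$. Each $F_{ij}$ has $n^{O(\log n)}$ monomials, so the construction takes time $e^{O(L)}$.

Clipping moves a real number $t$ by at most $t^2$. Thus
$$\Big|\frac{\langle\psi,O_{ij}\psi\rangle}{\gamma n}-F_{ij}(v)\Big|\le\gamma n\|X_{ij}\Psi\|^2+\gamma\|X_{ij}\Psi\|.$$
Now let $u\in[-1,1]^n$ satisfy $\|\mathcal O(u)\|\le\eta$, so that $\|\sum_iu_iO_{ij}\|\le\eta n$ for every $j$. Summing against $u_iu_j$ and using (8), for every admissible $v$ we get
$$\tfrac1n\langle u,f(M(v))u\rangle\le\eta/\gamma+\gamma(V+\sqrt V).$$
Together with (3) and (4), this yields
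$$\|u\|_T^4\le\rho^2+2b^4\Big(\frac\eta\gamma+\gamma(V+\sqrt V)+\frac1n\Big).$$
Choose $\gamma$ small, and then $\eta$ small. ∎

## C Covering the Gibbs measure by tilts

We prove Theorem 1.3. Apply Theorem 2.2 with $\delta=1/(8s^2)$, where $s$ is the constant of Lemma 2.1. Note that $\log D=O(L)=o(n)$.

### C.1 The cells

Choose $k=O(\log2D)$ independent uniform indices $i_1,\dots,i_k$. By (M2), for each fixed $\sigma$, the matrix $\frac1k\sum_t\sigma_{i_t}O_{i_t}$ is within $\eta/16$ of $\mathcal O(\sigma)$ with probability at least $1/2$. List all $2^k$ signed averages, and repeat with $3n$ independent index sequences. Except with probability $4^{-n}$, every $\mathcal O(\sigma)$ is then within $\eta/16$ of a listed matrix.

For each listed $\Sigma$, minimize $\|\mathcal O(x)-\Sigma\|$ over $[-1,1]^n$ to accuracy $\eta/16$. Keep $\Sigma$ if the point $x_0$ found has value at most $\eta/8$. Define the convex sets
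$$C=\{x\in\mathbb B:\|\mathcal O(x)-\Sigma\|\le\eta/4\},\qquad C^+=\{x\in\mathbb B:\|\mathcal O(x)-\Sigma\|\le\eta/2\}.$$
The retained sets $C$ cover $\{\pm1\}^n$, and each contains the ball of radius $\eta/8$ around its $x_0$.

Let $\Pi$ project onto the eigenvectors of $\nabla^2U(x_0)$ with eigenvalue above $\delta$. Its rank is at most $K^2/\delta^2$. Let $a$ range over a $1$-net, of size $n^{O(1)}$, of the ball of radius $\sqrt n$ in the range of $\Pi$. For each pair $\alpha=(\Sigma,a)$ put
$$\Omega_\alpha=\{\sigma\in C\cap\operatorname{supp}P:|\Pi\sigma-a|\le1\},\qquad\tilde U(x)=U(x)-\tfrac K2|\Pi x-a|^2.$$
There are $N=e^{O(L)}$ pairs, and the sets $\Omega_\alpha$ cover $\operatorname{supp}P$. By construction and Theorem 2.2,
$$\tilde U\le U\ \text{everywhere},\qquad U\le\tilde U+K/2\ \text{on }\Omega_\alpha,\qquad\nabla^2\tilde U\preceq2\delta I\ \text{on }C^+.\tag{9}$$
On $\mathbb B$ we also have $\|\nabla^2\tilde U\|_F=O(1)$, $|\nabla\tilde U|=O(\sqrt n)$ and $|\tilde U|=O(n)$.

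### C.2 The variational problem

Put $\Gamma=n^3$ and
$$\mathcal I(x)=\max_g\Big\{\langle g,x\rangle-\Lambda(g)-\frac{|g|^2}{2\Gamma}\Big\}.$$
The maximizer $g(x)=\nabla\mathcal I(x)$ is $\Gamma$-Lipschitz and satisfies $x=\nabla\Lambda(g(x))+g(x)/\Gamma$. In particular $|g(x)|\le3\Gamma\sqrt n$ on $\mathbb B$.

The maximization is smooth and strongly concave, with polynomial condition number. Gradient ascent, with empirical means in place of $\nabla\Lambda$, computes $g(x)$ to any inverse polynomial accuracy in polynomial time. We take enough samples that all such computations succeed with probability at least $1-4^{-n}$.

For each $\alpha$ we find $m\in C$ such that $g=g(m)$ satisfies
$$\langle\nabla\tilde U(m)-g,\ x-m\rangle\le1\qquad\text{for all }x\in C.\tag{10}$$
Start at $m=x_0$, and maximize the left side over $C$ to accuracy $1/4$ by semidefinite programming. Either this certifies (10), or it finds $x$ for which the left side is at least $1/2$. In the second case, a step of inverse polynomial length toward $x$ increases $\tilde U-\mathcal I$ by an inverse polynomial amount. This function has polynomially bounded oscillation on $\mathbb B$, so the procedure stops after polynomially many steps.

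We output $\lambda_\alpha$ within $n^{-1/2}$ of $g$. This error changes the tilt pointwise by a factor of at most $e^2$, so it suffices to analyze $\nu=P_g$. Write $\bar m=m-g/\Gamma$ for its mean.

Call $\alpha$ *relevant* if $Q(\Omega_\alpha)\ge2^{-n}/N$. Define
$$R(x)=\tilde U(x)-\langle\nabla\tilde U(m),x\rangle .$$

**Lemma C.1.** *If $\alpha$ is relevant, then $|m-\bar m|=O(1/n)$, and for every $\sigma\in\Omega_\alpha$,*
$$\log\frac{Q(\sigma)}{\nu(\sigma)}\le R(\sigma)-\mathbb E_\nu R+O(1).$$

*Proof.* For $\sigma\in\Omega_\alpha$, inequality (10) gives
$$\log\frac{\nu(\sigma)}{P(\sigma)}=\langle g,\sigma-m\rangle+\frac{|g|^2}\Gamma+\mathrm{KL}(\nu\|P)\ge\frac{|g|^2}\Gamma-O(n).$$
Relevance implies $P(\Omega_\alpha)\ge e^{-O(n)}$. Since $\nu(\Omega_\alpha)\le1$, we get $|g|^2/\Gamma=O(n)$. Hence $|m-\bar m|=|g|/\Gamma=O(1/n)$.

By Jensen's inequality,
$$\log\frac{Q(\sigma)}{\nu(\sigma)}=U(\sigma)-\langle g,\sigma\rangle-\log\mathbb E_\nu e^{U-\langle g,\cdot\rangle}\le U(\sigma)-\mathbb E_\nu U-\langle g,\sigma-\bar m\rangle .$$
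By (9), replacing $U$ by $\tilde U$ on the right costs at most $K/2$. Finally, (10) gives
$$\langle g,\sigma-\bar m\rangle\ge\langle g,\sigma-m\rangle\ge\langle\nabla\tilde U(m),\sigma-\bar m\rangle-O(1).\qquad∎$$

### C.3 An exponential moment inside the cell

Fix a relevant $\alpha$. Let $\sigma\sim\nu$, and let $y$ be its smoothing from Lemma 2.1. Then $\mathbb Ey=\bar m$.

**Lemma C.2.** *We have $\mathbb E|\nabla R(y)|^2=O(1)$ and $\operatorname{Var}R(y)=O(1)$.*

*Proof.* By (G1), the coordinates of $\nabla R(y)$ have total variance at most $s^2\sup_{\mathbb B}\|\nabla^2\tilde U\|_F^2=O(1)$. Since $\nabla\tilde U-\nabla H$ is affine and $|m-\bar m|=O(1/n)$,
$$|\mathbb E\nabla R(y)|\le|\mathbb E\nabla H(y)-\nabla H(\bar m)|+O(1/n).$$

To bound the right side, fix a unit vector $u$ and put $\phi=\langle u,\nabla H\rangle$. Let $W_{ijk}=\sum_{S\supseteq\{i,j,k\}}|H_S|$ for distinct indices, and $0$ otherwise. On $\mathbb B$,
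$$|\partial_j\partial_k\phi|\le w_{jk}:=2^p\sum_i|u_i|W_{ijk}.$$
We have $\sum_iW_{ijk}\le p\beta/n$ and $\sum_{j,k}W_{ijk}\le p\beta$. Cauchy–Schwarz therefore gives $\sum_{j,k}w_{jk}^2=O(1/n)$. Now
$$\mathbb E\phi(y)-\phi(\bar m)=\int_0^1\sum_j\operatorname{Cov}\big(y_j,\ \partial_j\phi(\bar m+t(y-\bar m))\big)\,dt .$$
By (G1), the $j$th covariance is at most $2s(\sum_kw_{jk}^2)^{1/2}$ in absolute value. The sum is thus at most $2s\sqrt n\,\|w\|_F=O(1)$. This proves the first claim, and the second follows from it by (G1). ∎

**Lemma C.3.** *We have $\mathbb E_\nu\big[\mathbf 1_C\,e^{2(R-\mathbb E_\nu R)}\big]=O(1)$.*

*Proof.* By (G3) and (M1), $\mathbb E\|\mathcal O(y-\bar m)\|=O(\sqrt{\log(2D)/n})=o(1)$. Since $m\in C$ and $|m-\bar m|=o(1)$, it follows that $y\in C^+$ with probability $1-o(1)$. By Lemma C.2, for a large constant $c_1$ the set
$$\mathcal A=\{x\in C^+:\ |\nabla R(x)|\le c_1,\ \ R(x)\le\mathbb ER(y)+c_1\}$$
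contains $y$ with probability at least $1/2$.

Let $x\in C^+$ be at distance $t$ from $\mathcal A$. The segment from $x$ to a nearest point of $\mathcal A$ lies in $C^+$. Taylor's theorem and (9) give
$$R(x)\le\mathbb ER(y)+c_1+c_1t+\delta t^2 .$$
Since $2\delta=1/(4s^2)$, the tail bound (G2) implies
$$\mathbb E\big[\mathbf 1_{C^+}(y)\,e^{2(R(y)-\mathbb ER(y))}\big]=O(1).\tag{11}$$

It remains to remove the smoothing. Because $U$ is multilinear,
$$\mathbb E[R(y)\mid\sigma]=R(\sigma)-\tfrac K2\sum_i\Pi_{ii}\operatorname{Var}(y_i\mid\sigma).$$
This lies between $R(\sigma)-O(1)$ and $R(\sigma)$. In particular $\mathbb ER(y)\le\mathbb E_\nu R$.

For $\sigma\in C$, (M2) gives $\Pr(y\notin C^+\mid\sigma)\le2De^{-\Omega(n)}\le1/n$. Since $|R|=O(n)$ on $\mathbb B$, conditioning further on $y\in C^+$ changes the mean of $R(y)$ by $O(1)$. Jensen's inequality then gives
$$e^{2R(\sigma)}\le O(1)\cdot\mathbb E\big[\mathbf 1_{C^+}(y)e^{2R(y)}\mid\sigma\big].$$
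Average over $\sigma\in C$ under $\nu$ and apply (11). ∎

*Proof of Theorem 1.3.* For each relevant $\alpha$, Lemmas C.1 and C.3 give $\sum_{\sigma\in\Omega_\alpha}Q(\sigma)^2/P_{\lambda_\alpha}(\sigma)=O(1)$. Let $\Omega$ be the union of the relevant sets $\Omega_\alpha$, so that $Q(\Omega)\ge1-2^{-n}$. Use $\bar P\ge P_{\lambda_\alpha}/N$ and sum over the relevant $\alpha$. ∎

## D Estimating the partition function and sampling

*Proof of Theorem 1.2.* If $\varepsilon<2^{-n}$, then $e^{O(n)}=\operatorname{poly}(1/\varepsilon)$, so importance and rejection sampling from $P$ suffice. Otherwise apply Theorem 1.3. It is enough to achieve error $O(\varepsilon)$ for small $\varepsilon$.

Let $w=Q/\bar P$. Then
$$Zw(\sigma)=\frac{e^{U(\sigma)}}{\frac1N\sum_je^{\langle\lambda_j,\sigma\rangle-\Lambda(\lambda_j)}}.$$
Each $\Lambda(\lambda_j)=\int_0^1\mathbb E_{P_{t\lambda_j}}\langle\lambda_j,\sigma\rangle\,dt$ is the mean of a polynomially bounded random variable that we can sample. Estimate all of them within $\varepsilon$, with failure probability $\varepsilon$. This gives a computable function $\hat w$ that is everywhere within a factor $e^\varepsilon$ of $Zw$.

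*Partition function.* Under $\bar P$, the variable $w\mathbf 1_\Omega$ has mean in $[1-\varepsilon,1]$ and second moment $O(N^2)$. The variable $w\mathbf 1_{\Omega^c}$ has mean at most $\varepsilon$. By the Chebyshev and Markov inequalities, the average of $\hat w$ over $O(N^2/\varepsilon^2)$ samples is $e^{\pm O(\varepsilon)}Z$ with probability at least $0.9$. A median $\hat Z$ of $O(\log(1/\varepsilon))$ such averages fails with probability at most $\varepsilon$.

*Sampling.* Put $B=N^2/\varepsilon$. Draw $\sigma\sim\bar P$ and accept it with probability $\min\{1,\hat w(\sigma)/(B\hat Z)\}$. Theorem 1.3 gives
$$Q(w>B/2)\le2^{-n}+O(N^2/B)=O(\varepsilon).$$
Hence an accepted sample is within $O(\varepsilon)$ of $Q$ in total variation, and the acceptance probability is $\Omega(1/B)$. Stop after $O(B\log(1/\varepsilon))$ trials. ∎

## E Computational hardness in degree four and above

### E.1 Degree four

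We use the Reed–Muller code over $\mathbb F_4$, which is also the extremal example for the design bounds of [KM24]. Its codewords give $2^{\Omega(\log^2n)}$ phases of equal weight, and a weak perturbation selects among them.

*Proof of Theorem 1.4(1).* Under randomized ETH, Max-Cut on $k$ vertices has no $2^{o(k)}$-time algorithm. Take a graph with edge set $E$ on $k=\binom d2$ vertices, padding if necessary. Identify its vertices with the points $e_i+e_j$ of $\mathbb F_4^d$, for $i<j$. It suffices to compute
$$\mathrm{OPT}=\max_{z\in\{\pm1\}^k}\Big(-\sum_{\{a,a'\}\in E}z_az_{a'}\Big)\ge0.$$

*The model.* Put $N=4^d$, $r=N^4$ and $n=rN$. Give each point $a\in\mathbb F_4^d$ a block of $r$ spins, with average $y_a$. Let $H=r\,h(y)$, where
$$h(y)=\frac{12}{N-1}\sum_{\text{affine lines }\ell}\ \prod_{a\in\ell}y_a-\frac1{N^2}\sum_{\{a,a'\}\in E}y_ay_{a'}.$$
Two points lie on exactly one line. Each pair of spins therefore has total weight at most $\frac{12}{r(N-1)}+\frac1{rN^2}\le\frac{17}n$.

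Let $\operatorname{ent}(t)$ be the entropy of a sign with mean $t$, and let $\Theta(y)=h(y)+\sum_a\operatorname{ent}(y_a)$. Write $\Theta^*$ for its maximum on $[-1,1]^N$. The configurations with given block averages $y$ have total weight at most $e^{r\Theta(y)}$. The Gibbs variational principle, applied to product measures, gives $2^nZ\ge e^{r\Theta^*}$. Thus
$$0\le\log(2^nZ)-r\Theta^*\le N\log(r+1).$$
By the same two bounds, a sample from $Q$ satisfies $r(\Theta^*-\Theta(y))\le N\log(r+1)+N$ except with probability $e^{-N}$. So either task in the theorem determines $\Theta^*$ within $o(N^{-2})$, with bounded error probability.

*Computing $\Theta^*$.* Put $\phi(t)=t^4+\operatorname{ent}(t)$, so that $\phi'(t)=t^3(4-\operatorname{artanh}(t)/t^3)$. The function $\operatorname{artanh}(t)/t^3$ is strictly convex on $(0,1)$ and diverges at both ends. Since $\phi(1)>\phi(0)$, it crosses $4$ exactly twice, with nonzero slope. Hence $\phi$ has exactly two global maximizers $\pm t_*$, where $t_*\in(0,1)$ and $\phi''(t_*)<0$.

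For coefficients $c_{ij}\in\mathbb F_4$, let $z_a=(-1)^{\operatorname{Tr}\sum_{i<j}c_{ij}a_ia_j}$, with the trace taken to $\mathbb F_2$. A univariate polynomial of degree at most two sums to zero over $\mathbb F_4$. So $\prod_{a\in\ell}z_a=1$ on every line. The signs at the points $e_i+e_j$ can be prescribed arbitrarily. Each point lies on $(N-1)/3$ lines, so taking $y=t_*z$ gives
$$\Theta^*\ge N\phi(t_*)+N^{-2}t_*^2\,\mathrm{OPT}.$$

Conversely, the AM–GM inequality on each line gives
$$\Theta(y)\le\sum_a\phi(y_a)-N^{-2}\sum_{\{a,a'\}\in E}y_ay_{a'}.$$
At a maximizer, every $a$ therefore has $\phi(t_*)-\phi(y_a)\le k^2/N^2$, which forces $|y_a|=t_*+O(k/N)$. It follows that
$$\Theta^*=N\phi(t_*)+N^{-2}\big(t_*^2\,\mathrm{OPT}+O(k^3/N)\big).$$
Either task thus determines the integer $\mathrm{OPT}$. Since $\log^2n=\Theta(k)$, a running time of $n^{o(\log n)}$ would be $2^{o(k)}$. ∎

### E.2 Higher degrees

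Draw $n^2$ independent uniform $p$-subsets $S\subseteq[n]$, each with a sign $b_S$. In the *null* model the signs are independent and uniform. In the *planted* model there is a uniform hidden $\sigma^*$, and each $b_S$ independently equals $\prod_{i\in S}\sigma^*_i$ with probability $3/4$.

**Conjecture E.1 (planted XOR).** *For fixed $p\ge5$ and $\alpha<1-2/(p-2)$, no algorithm running in time $\exp(O(n^\alpha))$ distinguishes the two models with constant advantage.*

This is the usual conjectured tradeoff between density and running time, specialized to $n^2$ constraints. It matches the algorithm of [RRS17] and the sum-of-squares lower bound of [KMOW17].

*Proof of Theorem 1.4(2).* Scan the first $\lfloor n^2/p^4\rfloor$ sets, discarding each one that shares two elements with an earlier set. Given the past, a set is discarded with probability at most $1/2$. So with high probability at least a third survive. Put
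$$H(\sigma)=\frac{12p^4}n\sum_{S\text{ surviving}}b_S\prod_{i\in S}\sigma_i .$$
This satisfies Assumption 1.1 with $\beta=12p^4$.

In the null model, Hoeffding's inequality and a union bound give $\max_\sigma H(\sigma)=O(\sqrt n)$ with high probability. In the planted model, $H(\sigma^*)\ge n$ with high probability. In that case $\log Z\ge(1-\log2)n$, and
$$Q(H\le n/4)\le2^ne^{-3n/4}=o(1).$$
Either an estimate of $Z$ or the energy of one approximate sample therefore distinguishes the two models. ∎
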